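\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\LF}[1]{L^2_{\cF}(0,T;#1)}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\IP}[2]{\langle\!\langle #1 , #2 \rangle\!\rangle}

\begin{document}

\begin{center}
{\large\textbf{A short proof of the necessary conditions for optimality for stochastic evolution equations with convex control domain}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Al-Hussein's maximum principle for a semilinear stochastic evolution equation on a separable Hilbert space, with the control in both drift and diffusion. The control domain is convex and the filtration is that of the driving Wiener process. The coefficients are Fr\'echet differentiable with bounded derivatives, and the costs are Fr\'echet differentiable with gradients of at most linear growth. These hypotheses are weaker than the original ones. The proof neither differentiates the state with respect to the control nor approximates the generator. It includes existence, uniqueness and duality for the mild solution of the adjoint equation.
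\end{abstract}

{\bf MSC 2010:} 60H15, 93E20, 49K45.

\smallskip
{\bf Keywords:} Stochastic evolution equation, maximum principle, adjoint equation, mild solution, duality.

\section{Introduction}\label{sec1}

Let $A$ generate a $C_0$-semigroup on a separable Hilbert space $H$, and let $W$ be a cylindrical Wiener process on $H$. We study the stochastic evolution equation
\begin{equation}\label{see}
\left\{\begin{array}{l}
dX(t)=\big(AX(t)+b(X(t),\nu(t))\big)\,dt+\sigma(X(t),\nu(t))\,dW(t),\quad 0<t\le T,\\[2pt]
X(0)=x_0 ,
\end{array}\right.
\end{equation}
in which the control $\nu$ is adapted to $W$ and takes values in a convex set. For $C^1$ data satisfying the bounds recalled in Remark~\ref{rem}, Al-Hussein \cite[Theorem~3.2]{AH} showed that a minimizer of the cost (\ref{cost}) satisfies a pointwise variational inequality. The inequality involves the mild solution of an adjoint backward stochastic evolution equation (BSEE). Hu and Peng \cite{HP90} had earlier treated a diffusion term free of the control. Our purpose is to give a simpler proof of Al-Hussein's theorem.

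The proof in \cite{AH} has three substantial parts.
\begin{enumerate}
\item[(a)] A first variation process is introduced, the difference quotients of the state are shown to converge to it, and the cost is expanded in terms of it.
\item[(b)] The BSEE is solved by quoting the existence theory for such equations, for instance \cite{HP91}.
\item[(c)] The two are linked by a duality relation, obtained by Yosida approximation and It\^o's formula as in \cite{Te}.
\end{enumerate}
The transposition method of L\"u and Zhang \cite{LZ,LZ2} avoids (c) by making duality the definition of a solution. The shortest earlier derivation known to us, that of Frankowska and Zhang \cite[Section~3]{FZ}, takes this route. It covers general filtrations and nonconvex closed control sets, which we do not. However, it keeps (a), it quotes a separate well-posedness theorem in place of (b), and its conclusion concerns the transposition solution rather than the mild one.

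Here part (a) is removed. We apply duality to the exact difference of two trajectories. The error terms are then scalar Taylor remainders, and Lipschitz dependence of the state on the control is enough to make them negligible. Parts (b) and (c) are reduced to one lemma, proved by inserting two kinds of test process, and a Neumann series. A single contraction estimate gives the existence of the state, its Lipschitz dependence on the control, and the convergence of that series. No result on backward equations is quoted, and It\^o's formula is not used.

Several of the ideas are borrowed. Defining the adjoint process by the Riesz theorem is a device found in Bensoussan \cite{Be}, and it underlies \cite{LZ,LZ2}; our formula (\ref{dual}) is the transposition identity with zero initial time and zero initial state. See also Dokuchaev \cite{Do}, who represents solutions of backward parabolic equations by adjoint operators. Writing the exact increment of the cost through the Hamiltonian goes back to Rozonoer \cite{Ro}, and is the usual way to prove \emph{sufficient} conditions \cite[Chapter~3]{YZ}. Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite[Lemma~2.3]{KSS} use it without convexity, in finite dimensions, assuming bounded second derivatives in $x$ and a diffusion affine in $x$. The weighted norm below is Bielecki's, and Lemma~\ref{lem:taylor} is a form of the classical differentiability of integral functionals on $L^2$ (cf.\ \cite{Va}). What this note adds is their combination into a complete proof under first order hypotheses, with the direct passage from duality to the mild equation in Lemma~\ref{lem:dual}.

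Section~\ref{sec2} sets up the problem, Section~\ref{sec3} states the theorem, and Section~\ref{sec4} contains all the proofs.

\section{Statement of the problem}\label{sec2}

All Hilbert spaces of values are real and separable. The process $W$ is defined on a complete probability space $(\Omega,\cF,\mathbb{P})$, and $\{\cF_t\}$ is its completed natural filtration. We write $L_2(H)$ for the Hilbert--Schmidt operators on $H$, with inner product $\ip{\cdot}{\cdot}_2$. For a Hilbert space $E$, let $\LF{E}$ be the Hilbert space of square integrable, progressively measurable $E$-valued processes, with
\[
\IP{f}{g}=\E\int_0^T\ip{f(t)}{g(t)}\,dt,\qquad \|f\|^2=\IP{f}{f}.
\]
Let $S(t)$ be the semigroup generated by $A$, and put $M=\sup_{t\le T}\|S(t)\|_{L(H)}$. Since $H$ is a Hilbert space, the adjoint semigroup $S^*(t)$ is also strongly continuous.

Besides the basic properties of the It\^o integral, we use two standard facts.
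\begin{itemize}
\item An adapted, mean square continuous $H$-valued process has a progressively measurable modification \cite[Chapter~3]{DZ}. We always choose such a modification.
\item \emph{Martingale representation} \cite{MRT}: every $\zeta\in L^2(\Omega,\cF_T;H)$ equals $\E\zeta+\int_0^T R\,dW$ for some $R\in\LF{L_2(H)}$.
\end{itemize}

Let $U$ be a nonempty convex subset of a Hilbert space $\cO$. The set $\Uad$ of \emph{admissible controls} consists of those $\nu\in\LF{\cO}$ with $\nu(t,\omega)\in U$ for almost every $(t,\omega)$. We fix $x_0\in H$ and assume the following.
\begin{enumerate}
\item[(A1)] The maps $b:H\times\cO\to H$ and $\sigma:H\times\cO\to L_2(H)$ are Fr\'echet differentiable with bounded derivatives.
\item[(A2)] The functions $\ell:H\times\cO\to\mathbb{R}$ and $\phi:H\to\mathbb{R}$ are Fr\'echet differentiable, and for some $k>0$,
\[
|\nabla\ell(w)|\le k(1+|w|),\quad |\nabla\phi(x)|\le k(1+|x|),\qquad w\in H\times\cO,\ x\in H.
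\]
\end{enumerate}
The derivatives need not be continuous. Directional derivatives are pointwise limits of continuous difference quotients, so by separability all the processes formed from them below are progressively measurable.

A \emph{mild solution} of (\ref{see}) is a process $X\in\LF{H}$ such that, for each $t\in[0,T]$, almost surely,
\begin{equation}\label{mild}
\begin{split}
X(t)=S(t)x_0&+\int_0^tS(t-s)\,b(X(s),\nu(s))\,ds\\
&+\int_0^tS(t-s)\,\sigma(X(s),\nu(s))\,dW(s).
\end{split}
\end{equation}
The next result is well known. Its short proof is included in Section~\ref{sec4}.

\begin{theorem}\label{thm:state}
Assume (A1). For each $\nu\in\Uad$, equation (\ref{see}) has a unique mild solution $X^\nu$, and $\E|X^\nu(T)|^2<\infty$. There is a constant $C$ such that
\begin{equation}\label{lip}
\sup_{t\le T}\E|X^{\nu}(t)-X^{\nu'}(t)|^2\le C\,\|\nu-\nu'\|^2,\qquad \nu,\nu'\in\Uad .
\end{equation}
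\end{theorem}

By (A2), $\ell$ and $\phi$ grow at most quadratically, so the \emph{cost functional}
\begin{equation}\label{cost}
J(\nu)=\E\Big[\int_0^T\ell(X^\nu(t),\nu(t))\,dt+\phi(X^\nu(T))\Big]
\end{equation}
is finite. If $\nu^*$ minimizes $J$ over $\Uad$ and $X^*=X^{\nu^*}$, we call $(X^*,\nu^*)$ an \emph{optimal pair}.

\section{Stochastic maximum principle}\label{sec3}

The \emph{Hamiltonian} is the function on $H\times\cO\times H\times L_2(H)$ given by
\[
\cH(x,\nu,y,z)=\ell(x,\nu)+\ip{b(x,\nu)}{y}+\ip{\sigma(x,\nu)}{z}_2 .
\]
The adjoint BSEE along $(X^*,\nu^*)$ is
\begin{equation}\label{bsee}
\left\{\begin{array}{l}
-dY(t)=\big(A^*Y(t)+\nabla_x\cH(X^*(t),\nu^*(t),Y(t),Z(t))\big)\,dt-Z(t)\,dW(t),\\[2pt]
Y(T)=\nabla\phi(X^*(T)).
\end{array}\right.
\end{equation}
A \emph{mild solution} is a pair $(Y,Z)\in\LF{H\times L_2(H)}$ such that, for each $t\in[0,T]$, almost surely,
\begin{equation}\label{bmild}
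\begin{split}
Y(t)={}&S^*(T-t)\nabla\phi(X^*(T))-\int_t^TS^*(s-t)Z(s)\,dW(s)\\
&+\int_t^TS^*(s-t)\nabla_x\cH(X^*(s),\nu^*(s),Y(s),Z(s))\,ds .
\end{split}
\end{equation}
As usual, an element of $L^2_{\cF}$ is said to satisfy such an identity if one of its representatives does.

\begin{theorem}\label{main}
Assume (A1) and (A2), let $U$ be convex, and let $(X^*,\nu^*)$ be an optimal pair. Then (\ref{bsee}) has a unique mild solution $(Y,Z)$, and for almost every $(t,\omega)\in[0,T]\times\Omega$,
\begin{equation}\label{mp}
\ip{\nabla_\nu\cH(X^*(t),\nu^*(t),Y(t),Z(t))}{\nu^*(t)-u}\le0\qquad\text{for all }u\in U.
\end{equation}
\end{theorem}

\begin{remark}\label{rem}
Theorem~3.2 of \cite{AH} has the same conclusion under two hypotheses. The first is that $b,\sigma,\ell,\phi$ are continuously Fr\'echet differentiable, that the derivatives of $b,\sigma,\ell$ are bounded, and that $|\nabla\phi(x)|\le k(1+|x|)$. This implies (A1) and (A2), so Theorem~\ref{main} contains that result. The second hypothesis, that $\ell_x$ is Lipschitz in the control uniformly in $x$, is not needed.
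\end{remark}

\begin{example}
As in \cite[Example~3.3]{AH}, let $U=\cO$, $\ell=|\nu|^2$, $b=B_1\nu$ and $\sigma=B_2\nu$, where $B_1$ and $B_2$ are bounded linear operators, and let $\phi$ be as in (A2). Although $\ell_\nu$ is unbounded, (A1) and (A2) hold. Since $U=\cO$, condition (\ref{mp}) says that $\nabla_\nu\cH=0$. Hence any optimal control satisfies $\nu^*=-\frac12(B_1^*Y+B_2^*Z)$.
\end{example}

\section{Proofs}\label{sec4}

We treat drift and diffusion together. Put $V=H\times L_2(H)$ and $F=(b,\sigma):H\times\cO\to V$, so that
\begin{equation}\label{ham}
\cH(x,\nu,p)=\ell(x,\nu)+\ip{F(x,\nu)}{p},\qquad p=(y,z)\in V .
\end{equation}
Let $L>0$ bound the derivative of $F$. Then $F$ is $L$-Lipschitz. For $v=(f,g)\in\LF{V}$ define the adapted, mean square continuous process
\[
Kv(t)=\int_0^tS(t-s)f(s)\,ds+\int_0^tS(t-s)g(s)\,dW(s).
\]
The Cauchy--Schwarz inequality and the It\^o isometry give
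\begin{equation}\label{K}
\E|Kv(t)|^2\le c\int_0^t\E|v(s)|^2\,ds,\qquad c=2M^2(T+1).
\end{equation}
Set $\beta=4cL^2$ and $\|v\|_\beta^2=\E\int_0^Te^{-\beta t}|v(t)|^2dt$. This norm is equivalent to $\|\cdot\|$. Multiply (\ref{K}) by $e^{-\beta t}$, integrate in $t$, and use $\int_s^Te^{-\beta t}dt\le e^{-\beta s}/\beta$. The result is
\begin{equation}\label{half}
L\,\|Kv\|_\beta\le\tfrac12\,\|v\|_\beta .
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:state}]
Equation (\ref{mild}) reads $X=S(\cdot)x_0+KF(X,\nu)$. By (\ref{half}) its right side is a contraction of $\LF{H}$ in the norm $\|\cdot\|_\beta$. This gives existence and uniqueness, and (\ref{K}) gives $\E|X^\nu(T)|^2<\infty$. With $v=F(X^\nu,\nu)-F(X^{\nu'},\nu')$ we have $X^\nu-X^{\nu'}=Kv$, and therefore
\[
\|v\|_\beta\le L\|Kv\|_\beta+L\|\nu-\nu'\|_\beta\le\tfrac12\|v\|_\beta+L\|\nu-\nu'\|_\beta .
\]
Thus $\|v\|_\beta\le2L\|\nu-\nu'\|_\beta$, and (\ref{lip}) follows from (\ref{K}).
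\end{proof}

The first lemma will account for all the error terms.

\begin{lemma}\label{lem:taylor}
Let $(\Theta,\mu)$ be a measure space and $E$ a Hilbert space. Let $\psi:\Theta\times E\to\mathbb{R}$ be measurable, and Fr\'echet differentiable in its second variable with $|\nabla\psi(\theta,e)|\le a(\theta)+k|e|$, where $a\in L^2(\mu)$. If $w,d_n\in L^2(\mu;E)$ and $\|d_n\|_{L^2}=O(1/n)$, then
\[
\int_\Theta\big|\psi(\cdot,w+d_n)-\psi(\cdot,w)-\ip{\nabla\psi(\cdot,w)}{d_n}\big|\,d\mu=o(1/n).
\]
\end{lemma}

\begin{proof}
Since $\sum n^{-2}<\infty$, the function $D=(\sum_n|d_n|^2)^{1/2}$ belongs to $L^2(\mu)$. In particular $d_n\to0$ almost everywhere. Write the integrand as $r_n|d_n|$, with $r_n=0$ where $d_n=0$. Differentiability gives $r_n\to0$ almost everywhere, and the mean value theorem gives $r_n\le2(a+k|w|+kD)$. By dominated convergence, $\|r_n\|_{L^2}\to0$. The integral is at most $\|r_n\|_{L^2}\|d_n\|_{L^2}=o(1/n)$.
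\end{proof}

The second lemma says that the linear backward equation is equivalent to a duality relation with $K$.

\begin{lemma}\label{lem:dual}
Let $\eta\in L^2(\Omega,\cF_T;H)$ and $h\in\LF{H}$, and put
\[
G(t)=S^*(T-t)\eta+\int_t^TS^*(r-t)h(r)\,dr .
\]
A pair $P=(Y,Z)\in\LF{V}$ satisfies
\begin{equation}\label{lin}
Y(t)=G(t)-\int_t^TS^*(s-t)Z(s)\,dW(s)\quad\text{a.s., for each }t\in[0,T],
\end{equation}
if and only if
\begin{equation}\label{dual}
\IP{P}{v}=\E\ip{\eta}{Kv(T)}+\IP{h}{Kv}\quad\text{for all }v\in\LF{V}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{K}) and the Riesz theorem, exactly one $P=(Y,Z)$ satisfies (\ref{dual}). It is therefore enough to show that this $P$ solves (\ref{lin}), and that (\ref{lin}) has at most one solution.

Taking $v=(f,0)$ in (\ref{dual}) and using Fubini's theorem, we get
\[
\IP{Y}{f}=\E\int_0^T\ip{G(t)}{f(t)}\,dt,\qquad f\in\LF{H}.
\]
So we may take $Y(t)=\E[G(t)\,|\,\cF_t]$ for every $t$. This process has a progressively measurable modification because it is mean square continuous. Indeed $G$ is mean square continuous, and by martingale representation so is $t\mapsto\E[\zeta\,|\,\cF_t]$ for each fixed $\zeta\in L^2(\Omega,\cF_T;H)$.

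Now fix $t$. Martingale representation gives $R\in\LF{L_2(H)}$ with
\[
G(t)=Y(t)+\int_t^TR(s)\,dW(s).
\]
To identify $R$, let $\gamma\in\LF{L_2(H)}$ and put $N(r)=\int_t^r\gamma\,dW$ for $r\ge t$. Take $v=(0,g)$, where $g(s)=S(s-t)\gamma(s)$ for $s>t$ and $g(s)=0$ otherwise. Then $Kv(r)=0$ for $r\le t$, and the semigroup law gives $Kv(r)=S(r-t)N(r)$ for $r\ge t$. Hence (\ref{dual}) yields
\begin{align*}
\E\int_t^T&\ip{S^*(s-t)Z(s)}{\gamma(s)}_2\,ds\\
&=\E\ip{S^*(T-t)\eta}{N(T)}+\int_t^T\E\ip{S^*(r-t)h(r)}{N(r)}\,dr\\
&=\E\ip{G(t)}{N(T)}\\
&=\E\int_t^T\ip{R(s)}{\gamma(s)}_2\,ds .
\end{align*}
The second equality holds because $h(r)$ is $\cF_r$-measurable and $N(r)=\E[N(T)\,|\,\cF_r]$. The third follows from $\E[N(T)\,|\,\cF_t]=0$ and the It\^o isometry. As $\gamma$ is arbitrary, $R(s)=S^*(s-t)Z(s)$ almost everywhere on $(t,T]\times\Omega$. This proves (\ref{lin}).

Finally, the difference $(\bar Y,\bar Z)$ of two solutions satisfies (\ref{lin}) with $G=0$. Conditioning on $\cF_t$ gives $\bar Y(t)=0$, so the stochastic integral vanishes too. By the It\^o isometry, for almost every $(s,\omega)$ we have $S^*(s-t)\bar Z(s)=0$ for all rational $t\in[0,s)$. Letting $t\uparrow s$ and using strong continuity gives $\bar Z(s)=0$.
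\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
\emph{Step 1: the adjoint equation.} Put $\eta=\nabla\phi(X^*(T))$, which is square integrable by (A2). Put $B(t)=F_x(X^*(t),\nu^*(t))$, an operator from $H$ to $V$ of norm at most $L$. For any $P\in\LF{V}$, the process
\[
h=\nabla_x\cH(X^*,\nu^*,P)=\nabla_x\ell(X^*,\nu^*)+B^*P
\]
belongs to $\LF{H}$. By Lemma~\ref{lem:dual}, $P$ satisfies (\ref{bmild}) if and only if
\begin{equation}\label{adj}
\IP{P}{v}=\E\ip{\eta}{Kv(T)}+\IP{\nabla_x\cH(X^*,\nu^*,P)}{Kv}
\end{equation}
for all $v\in\LF{V}$. Moving the term with $B^*P$ to the left turns this into
\[
\IP{P}{(I-BK)v}=\Lambda(v):=\E\ip{\eta}{Kv(T)}+\IP{\nabla_x\ell(X^*,\nu^*)}{Kv}.
\]
The linear functional $\Lambda$ is bounded by (\ref{K}). By (\ref{half}) we have $\|BKv\|_\beta\le\frac12\|v\|_\beta$, so $I-BK$ has a bounded inverse on $\LF{V}$. Thus there is exactly one solution $P=(Y,Z)$, namely the Riesz representative of $\Lambda\circ(I-BK)^{-1}$.

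\smallskip
\emph{Step 2: the increment of the cost.} Put $\Gamma=\nabla_\nu\cH(X^*,\nu^*,P)\in\LF{\cO}$. Given $\nu\in\Uad$ and $n\ge1$, let
\[
\nu_n=\nu^*+\tfrac1n(\nu-\nu^*),\qquad X_n=X^{\nu_n},\qquad v_n=F(X_n,\nu_n)-F(X^*,\nu^*).
\]
Then $\nu_n\in\Uad$ by convexity, and $X_n(t)-X^*(t)=Kv_n(t)$ for every $t$. By (\ref{ham}) we have the exact identity
\begin{align*}
J(\nu_n)-J(\nu^*)={}&\E\big[\phi(X_n(T))-\phi(X^*(T))\big]\\
&+\E\int_0^T\big[\cH(X_n,\nu_n,P)-\cH(X^*,\nu^*,P)\big]\,dt-\IP{P}{v_n}.
\end{align*}
We apply Lemma~\ref{lem:taylor} to the first two terms.
\begin{itemize}
\item On $\Omega$, take $\psi=\phi$, $a=k$, $w=X^*(T)$ and $d_n=Kv_n(T)$.
\item On $[0,T]\times\Omega$, take $\psi(\theta,e)=\cH(e,P(\theta))$ for $e\in H\times\cO$, with $a=k+L|P|$, $w=(X^*,\nu^*)$ and $d_n=(Kv_n,\nu_n-\nu^*)$.
\end{itemize}
In both cases $\|d_n\|_{L^2}=O(1/n)$ by (\ref{lip}). We obtain
\begin{align*}
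J(\nu_n)-J(\nu^*)={}&\E\ip{\eta}{Kv_n(T)}+\IP{\nabla_x\cH(X^*,\nu^*,P)}{Kv_n}-\IP{P}{v_n}\\
&+\tfrac1n\IP{\Gamma}{\nu-\nu^*}+o(1/n).
\end{align*}
The first three terms on the right cancel by (\ref{adj}). The left side is nonnegative by optimality. Multiplying by $n$ and letting $n\to\infty$ gives
\begin{equation}\label{int}
\IP{\Gamma}{\nu-\nu^*}\ge0\qquad\text{for all }\nu\in\Uad .
\end{equation}

\smallskip
\emph{Step 3: the pointwise inequality.} Fix $u\in U$. The set
\[
Q_u=\{(t,\omega):\ \ip{\Gamma(t,\omega)}{u-\nu^*(t,\omega)}<0\}
\]
is progressively measurable, so the control equal to $u$ on $Q_u$ and to $\nu^*$ elsewhere is admissible. Inserting it in (\ref{int}) shows that $Q_u$ is a null set. Let $U_0$ be a countable dense subset of $U$. Outside the null set $\bigcup_{u\in U_0}Q_u$ we have $\ip{\Gamma}{\nu^*-u}\le0$ for all $u\in U_0$, and by continuity for all $u\in U$. This is (\ref{mp}).
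\end{proof}

\end{document}
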